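# Complementary Inequalities for 0−1 Mixed-Integer Bilinear Covering Sets: A Tight Gap of 4/3 for Nonnegative Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the 0−1 mixed-integer set defined by a single bilinear covering constraint with positive data. We call a linear inequality complementary if it uses at most one variable from each bilinear term. We prove that, for nonnegative objective functions, the valid complementary inequalities always yield at least 3/4 of the optimal value. This constant is best possible, already with three terms, and improves on the constant 1/2 known from flow covers. In the worst case over all dimensions, nothing is gained by letting each inequality use both variables of a fixed number of terms. The same tight constant measures the strength of variable upper bound substitution for fixed-charge single-node flow sets without inflows.

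## 1 Introduction and motivation

A common way to generate cutting planes for a mixed-integer set is to relax it to a single linear constraint and then exploit integrality. For bilinear covering constraints, such relaxations are obtained by replacing each product with one of its factors, as in McCormick [16]. In this paper, we determine how much this approach can lose for the set

$$B=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j\in N}a_jx_jy_j\ge d\Big\},$$

where $N=\{1,\dots,n\}$. We write $PB=\operatorname{conv}(B)$ and impose throughout

**Assumption 1.** $a_j>0$ for all $j\in N$, and $0<d\le\sum_{j\in N}a_j$.

An index $j$ is *mixed* in the inequality

$$\alpha x+\beta y\ge\delta \tag{1}$$

if $\alpha_j\beta_j\neq0$. We say that (1) is *complementary* if it has no mixed index. The *complementary closure* $CB$ is the set of points that satisfy all complementary inequalities valid for $B$.

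The polytope $PB$ was studied by Chung, Richard and Tawarmalani [8], and complementarity appears at several points of their work. Their description of $PB$ for $n=2$ and their seed inequalities are complementary, as are all inequalities inherited from the 0−1 knapsack polytope. Complementarity is also the hypothesis under which they transfer inequalities to sets with linear terms [8, Proposition 5.1]. In contrast, their lifted bilinear cover inequalities can have mixed indices, which is how they show that this family is larger than the one of Padberg et al. [17]. It is therefore natural to ask how much strength mixed indices can add.

We measure strength by the worst ratio of optimal values over nonnegative objectives, as in Goemans [11]. The best bound that we know of for $CB$ comes from Carnes and Shmoys [6]. Extending the result of Carr et al. [7] on knapsack covers, they prove that flow cover inequalities, which are complementary, have a gap of at most 2. Bazzi et al. [3] obtain a gap of $2+\epsilon$ with formulations of quasi-polynomial size. Faenza et al. [9] show that, even for pure knapsack sets, the gap remains 2 when all inequalities of bounded pitch are added to the knapsack covers.

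Other related results concern different relaxations or different sets. Formulations with gap $1+\epsilon$ that depend on the objective are given in [4, 12]. Bodur et al. [5] compare single-row closures of pure integer programs, and Gu et al. [13] prove a factor of 4 for continuous bilinear minimal covering sets. Exact separation over mixed-integer knapsack relaxations has been tested computationally in [1, 10]. We are not aware of an earlier worst-case analysis of $CB$ itself.

Our main result is that

$$\min\{\alpha x+\beta y\mid (x,y)\in CB\}\;\ge\;\tfrac34\,\min\{\alpha x+\beta y\mid (x,y)\in B\}\qquad\text{for all }(\alpha,\beta)\ge0, \tag{2}$$

and that $3/4$ cannot be increased. The worst case is approached by lifted bilinear cover inequalities of [8]. In this sense, no family of valid inequalities improves on $CB$ by more than theirs does.

Section 2 describes $CB$ as an intersection of mixed-integer knapsack polytopes and presents the instances that show tightness. Section 3 proves (2) by an explicit decomposition that uses at most $4n+1$ complementary inequalities. Section 4 transfers the result to single-node flow sets. Section 5 discusses systems of constraints and concludes.

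## 2 Basic results on complementary inequalities

We write $e_j$ for the $j$th unit vector and $w^+=\max\{w,0\}$. Minima of vectors are taken componentwise. For $J\subseteq N$, let

$$M_J=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n\;\Big|\;\sum_{j\in J}a_jx_j+\sum_{j\in N\setminus J}a_jy_j\ge d\Big\}.$$

**Proposition 2.1.** $CB=\bigcap_{J\subseteq N}\operatorname{conv}(M_J)$.

*Proof.* Fix $J$ and call a variable *selected* if it appears in the constraint defining $M_J$. We have $B\subseteq M_J$, and setting the unselected variables to 1 maps $M_J$ into $B$. Hence an inequality in the selected variables is valid for $B$ if and only if it is valid for $M_J$. These inequalities and the variable bounds are complementary, and together they describe $\operatorname{conv}(M_J)$. Conversely, every complementary inequality involves only selected variables for some $J$. □

It is convenient to work with the set $CF=\{(x,y)\in CB\mid y\le x\}$.

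**Lemma 2.2.** *(i) Every inequality valid for $B$ is implied by the upper bounds and by a valid inequality that has nonnegative coefficients and no additional mixed index. (ii) If $(x,y)\in CB$, then $(x,\min\{x,y\})\in CF$.*

*Proof.* Raising a variable to 1 maps $B$ into $B$. We may therefore fix each variable with a negative coefficient to 1 and move its term to the right-hand side. This proves (i).

For (ii), consider a valid complementary inequality with nonnegative coefficients. Replacing $y_j$ with $x_j$ maps $B$ into $B$. The inequality thus remains valid and complementary when this replacement is made for every $j$ at which the given point has $x_j<y_j$. The given point satisfies the new inequality, so $(x,\min\{x,y\})$ satisfies the original one. The claim follows from (i). □

When $n=2$ and $PB$ is full-dimensional, $CB=PB$ by [8, Proposition 2.7]. The next result shows that the worst case of (2) is already approached for $n=3$.

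**Proposition 2.3.** *Let $s>r\ge0$ and $K\ge2$ be integers. Let $n=s+2$, $d=K+1$, $a_1=a_2=K$, and $a_j=K+1$ for $j\ge3$. Then*

$$Kx_1+Kx_2+\sum_{j\ge3}\big((K-1)x_j+(K+1)y_j\big)\ge2K \tag{3}$$

*is valid for $B$. The point $(\bar x,\bar y)$ given by*

$$\bar x_1=\bar x_2=\bar y_1=\bar y_2=\tfrac12,\qquad \bar x_j=\frac1{2(s-r)},\quad \bar y_j=\frac1{K+1}\quad(j\ge3)$$

*satisfies every valid inequality with at most $r$ mixed indices.*

*Proof.* Let $(x,y)\in B$. If $x_1=x_2=1$, then (3) holds. Otherwise $x_j=1$ for some $j\ge3$, and the left-hand side of (3) is at least $(K-1)+\sum_{j\in N}a_jx_jy_j\ge2K$.

Now let (1) be valid with at most $r$ mixed indices. By Lemma 2.2(i), we may assume that $(\alpha,\beta)\ge0$. It suffices to find a point of $PB$ that is at most $(\bar x,\bar y)$ in every coordinate with a nonzero coefficient.

If $\alpha_j=0$ for some $j\ge3$, take the midpoint of the two points $(e_k+e_j,\;e_k+e_j/(K+1))$, $k=1,2$. Otherwise, there is a set $S\subseteq\{3,\dots,n\}$ of $s-r$ indices with $\beta_j=0$. In this case, give weight $1/2$ to $(e_1+e_2,e_1+e_2)$ and weight $1/(2(s-r))$ to each point $(e_j,e_j)$ with $j\in S$. □

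**Corollary 2.4.** *The constant $3/4$ in (2) cannot be increased, even for $n=3$. For any fixed $r$ and unrestricted $n$, it cannot be increased after adding to $CB$ all valid inequalities with at most $r$ mixed indices.*

*Proof.* At $(\bar x,\bar y)$, the left-hand side of (3) equals $K+\frac{s(K-1)}{2(s-r)}+s$. As $K\to\infty$, its ratio to $2K$ tends to $\frac12+\frac{s}{4(s-r)}$. Take $(r,s)=(0,1)$ for the first claim, and let $s\to\infty$ for the second. □

To relate (3) to [8], add an item with $a_{n+1}=K$ and add the term $K^2y_{n+1}$ to the inequality. The result is $K$ times one of the facet-defining inequalities of [8, Theorem 3.14], with $C=\{1,2\}$, $M=\{3,\dots,n\}$ and $T=\{n+1\}$. The second part of the proof of Proposition 2.3 still applies after all points are extended by zeros. These facets therefore approach the ratio in (2).

## 3 Decomposition of valid inequalities

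In this section, we prove (2). We scale a valid inequality so that its right-hand side is 4, and we aim to derive it with right-hand side 3. We do so by repeatedly subtracting multiples of complementary inequalities, as in the local ratio method [2].

Initially we subtract flow cover inequalities, using up the coefficient of $y_j$ before that of $x_j$. This part of the procedure is due to Carnes and Shmoys [6]. It consumes the unit of slack of each feasible solution at a rate governed by the excess of that solution. Only covers with two items can block it before the right-hand side falls to 1. Such covers are also the obstacle in [9, Theorem 4], which treats knapsacks whose costs equal their weights.

Two further steps give the factor $4/3$. When a pair of items blocks the procedure, we switch to an inequality built on that pair, and we control all other solutions by comparing them with the pair. When the right-hand side reaches 1, we show that a single complementary inequality implies what remains.

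### 3.1 Two families of complementary inequalities

**Proposition 3.1.** *Let $V\subseteq U\subseteq N$ and assume that $R=d-\sum_{j\notin U}a_j>0$. In each of the two cases below, the inequality*

$$\sum_{j\in V}\pi_jx_j+\sum_{j\in U\setminus V}a_jy_j\ge h \tag{4}$$

*is valid for $B$, and $0\le\pi_j\le\min\{a_j,h\}$ for $j\in V$.*

*(i) $h=R$ and $\pi_j=\min\{a_j,R\}$.*

*(ii) For some $i,l\in V$, possibly equal, the numbers $p=R-a_l$ and $q=R-a_i$ satisfy $0<p\le q$ and $2(p+q)\le R$. Further, $h=p+q$, $\pi_i=p$, and $\pi_j=\psi(a_j)$ for $j\ne i$, where*

$$\psi(w)=\min\{w,q\}+\min\{p,(w-a_l)^+\}.$$

*Proof.* Let $(x,y)\in B$ and $w_j=a_jx_jy_j$, so that $\sum_{j\in U}w_j\ge R$. In case (i), the left-hand side of (4) is at least $\sum_{j\in U}\min\{w_j,R\}\ge R$.

In case (ii), we have $a_l\ge a_i\ge q\ge p$. Hence $\psi(w)\le\min\{w,h\}$, and the bounds on $\pi$ follow. Since $\psi$ is nondecreasing, the term of (4) with index $j\neq i$ is at least $\psi(w_j)$.

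If $x_i=1$, the values $w_j$ with $j\ne i$ sum to at least $q$, so the left-hand side is at least $p+q$. Suppose that $x_i=0$. If all $w_j\le q$, the left-hand side is at least $R\ge h$. If $w_k>q$ for some $k$, the terms other than $k$ contribute at least $\min\{p,(R-w_k)^+\}$. The total is then at least

$$q+\min\{p,(w_k-a_l)^+\}+\min\{p,(R-w_k)^+\}\ge q+p.\qquad\square$$

Case (i) gives the flow cover inequalities used in [6]. For $i\ne l$, the function $\psi$ is the lifting function of [8, Proposition 3.10] for the cover $\{i,l\}$ of the residual demand $R$.

### 3.2 Admissible states

A *state* consists of a set of items $U\subseteq N$ with $R=d-\sum_{j\notin U}a_j>0$, vectors $\alpha,b\in\mathbb R^U_+$, and numbers $\lambda\in[1,3]$ and $t\ge0$. Its *target inequality* is

$$\sum_{j\in U}(\alpha_jx_j+b_ja_jy_j)\ge\lambda. \tag{5}$$

The number $t$ will record the sum of the multipliers used so far. We write $c_j=\alpha_j+b_ja_j$. Item $j$ is *flat* if $b_j=0$, and *heavy* if it is flat and $\alpha_j\ge\lambda$.

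A *load* is a vector $z\in\prod_{j\in U}[0,a_j]$. It *uses* item $j$ if $z_j>0$. Its size, excess and cost are

$$|z|=\sum_{j\in U}z_j,\qquad \mu(z)=|z|-R,\qquad \phi(z)=\sum_{j:\,z_j>0}(\alpha_j+b_jz_j).$$

A load is a *solution* if $\mu(z)\ge0$. It is *regular* if it uses no heavy item and $z_j\in\{0,a_j\}$ for every flat item $j$. We identify a set $T\subseteq U$ with the load $\sum_{j\in T}a_je_j$. A *tight pair* is a set of two flat items that is a solution of cost exactly $\lambda$.

A state is either *plain* or *pivoted*. A pivoted state has two designated flat items $i$ and $l$, possibly equal, which we call its pivots. In this case we write $p=R-a_l$ and $q=R-a_i$. The *anchors* are the item $i$ and all flat items $k$ with $a_k\ge a_l$. A load is *anchored* if it uses an anchor.

**Definition 3.2.** A plain state is *admissible* if

- (A1) $\phi(z)\ge\lambda$ for every solution $z$,
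- (A2) $\phi(z)+t\mu(z)\ge\lambda+1$ for every regular solution $z$,
- (A3) $tR\le3-\lambda$.

A pivoted state is *admissible* if it satisfies (A1) and

- (C1) $0<p\le q$, $\;2(p+q)\le R$, and $t(p+q)\le2-\lambda$,
- (C2) $c_i\le\lambda/2$ and $c_i+c_l\le\lambda$,
- (C3) $\phi(z)+t\mu(z)\ge\lambda+1$ for every anchored regular solution $z$.

Since $\lambda\ge1$, Conditions (C1) and (C2) imply that

$$tq\le1,\qquad \lambda\le2,\qquad c_i\le1. \tag{6}$$

Condition (C3) says nothing about solutions that use no anchor. We handle these by splitting them between the two pivots.

**Lemma 3.3.** *Assume (C1), and let $z$ be a regular solution that is not anchored. There are regular loads $z',z''$ with $z'+z''\le z$, $|z'|\ge q$ and $|z''|\ge p$ such that either (i) their supports are disjoint, or (ii) $z'=qe_j$ and $z''=pe_j$ for an item $j$ that is not flat. In both cases, $z'+a_ie_i$ and $z''+a_le_l$ are anchored solutions.*

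*Proof.* By (C1), $a_l=R-p\ge p+2q$. If $z_j>a_l$ for some $j$, then $j$ is not flat, because $z$ uses no anchor. In this case (ii) applies.

Otherwise, we choose components of $z$ whose sum lies in $[q,a_l]$. If some component is at least $q$, we take it alone. If not, we add components until their sum first reaches $q$, at which point it is less than $2q$. Let $z'$ consist of the chosen components and let $z''=z-z'$. Then $|z''|\ge R-a_l=p$. The last claim holds because $z$ uses neither pivot. □

We next show that (A1) needs to be checked only for sets of one or two items.

**Lemma 3.4.** *Assume that a state satisfies all conditions of admissibility except possibly (A1). If every solution that is a set of at most two flat items has cost at least $\lambda$, then (A1) holds.*

*Proof.* Let $z$ be a solution. If it uses a heavy item, then $\phi(z)\ge\lambda$. Otherwise, we may raise the positive loads of flat items to capacity at no cost, and so assume that $z$ is regular.

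Suppose first that the state is plain or that $z$ is anchored. In the latter case, fix an anchor $k$ used by $z$. Decrease the loads of items that are not flat until the excess is zero or these loads vanish. Then remove flat items, other than $k$, for as long as $z$ remains a solution. These changes preserve regularity and do not increase the cost.

By (A2) or (C3), we are done if $t\mu\le1$, where $\mu=\mu(z)$. If $\mu>0$, then $z$ is a set of flat items, and each of them other than $k$ has size greater than $\mu$. By hypothesis, we may assume that this set has at least three items.

- In a plain state, $R+\mu>3\mu$. Hence $t\mu\le tR/2\le1$ by (A3).
- In a pivoted state, $R-a_k+\mu>2\mu$. Hence $\mu<R-a_k\le q$, and $t\mu\le1$ by (6).

It remains to consider a pivoted state and a solution that is not anchored. In case (i) of Lemma 3.3, the cases already treated give

$$\phi(z)\ge\phi(z')+\phi(z'')\ge(\lambda-c_i)+(\lambda-c_l)\ge\lambda.$$

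In case (ii), the solution $z'+a_ie_i$ is regular, is anchored, and has zero excess. Thus $\phi(z)\ge\phi(z')\ge\lambda+1-c_i\ge\lambda$ by (C3) and (6). □

The following result explains why the procedure can stop at $\lambda=1$.

**Proposition 3.5.** *Consider an admissible state with $\lambda=1$ and $c_j>0$ for all $j\in U$. Let $L=\{j\in U\mid b_j>0,\ \alpha_j<1\}$. The complementary inequality*

$$\sum_{j\in U\setminus L}\alpha_jx_j+\sum_{j\in L}c_jy_j\ge1 \tag{7}$$

*is valid for $B$. The target inequality (5) is the sum of (7) and nonnegative multiples of the inequalities $0\le y_j\le x_j$.*

*Proof.* The left-hand side of (5) exceeds that of (7) by $\sum_{j\in L}\alpha_j(x_j-y_j)+\sum_{j\in U\setminus L}b_ja_jy_j$. This proves the second statement.

Let $H=\{j\in U\mid\alpha_j\ge1\}$ and define the linear function $g(z)=\sum_{j\in U}c_jz_j/a_j$. We claim that $g(z)\ge1$ for every regular solution $z$ that vanishes on $H$.

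Suppose first that the state is plain or that $z$ is anchored. Fix the components outside $L$ and minimize $g$ over the remaining ones, subject to $z$ being a solution. The feasible region is a box intersected with a half-space, so an optimal vertex $z^*$ is of one of two types.

- All components are at their bounds. Then $g(z^*)=\phi(z^*)\ge1$ by (A1).
- Exactly one component $j\in L$ is strictly between its bounds, and $\mu(z^*)=0$. Then $g(z^*)\ge\phi(z^*)-\alpha_j\ge2-\alpha_j>1$ by (A2) or (C3).

Suppose next that the state is pivoted and $z$ is not anchored. Since $0<c_i\le1/2$ and $c_l\le1-c_i$, neither pivot belongs to $H$. The previous case therefore applies to both anchored solutions of Lemma 3.3. It gives $g(z)\ge g(z')+g(z'')\ge(1-c_i)+(1-c_l)\ge1$, which proves the claim.

Now let $(x,y)\in B$. If $x_j=1$ for some $j\in H$, then (7) holds. Otherwise, set $z_j=a_jy_j$ for $j\in L$ and $z_j=a_jx_j$ for $j\in U\setminus L$. This is a regular solution that vanishes on $H$. Every item outside $L\cup H$ is flat, so the left-hand side of (7) equals $g(z)$, which is at least 1. □

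### 3.3 Operations on states

Given an admissible state, we apply the first operation in the following list whose condition holds. We stop when $\lambda=1$ and (O1) does not apply.

- **(O1)** If $c_j=0$ for some $j\in U$, remove $j$ from $U$. If the state is pivoted and $c_i=0$, choose $j=i$ and make the state plain.
- **(O2)** If the state is plain and has a tight pair, name its items $i,l$ so that $c_i\le c_l$. If $a_i>a_l$, reset $l:=i$. Make $i$ and $l$ the pivots.
- **(O3)** If the state is pivoted and some flat item $j$ has $a_j>a_l$ and $c_i+c_j\le\lambda$, set $l:=j$.
- **(O4)** If the state is pivoted, $a_l>a_i$ and $c_l\le\lambda/2$, set $i:=l$.
- **(O5)** Otherwise, subtract $\theta$ times (4) from (5), and increase $t$ by $\theta$.

In (O5), $V$ is the set of flat items. We use case (i) of Proposition 3.1 in a plain state and case (ii) in a pivoted state. Thus $\alpha_j$ decreases by $\theta\pi_j$ for $j\in V$, $b_j$ decreases by $\theta$ for $j\in U\setminus V$, and $\lambda$ decreases by $\theta h$. We take the largest $\theta$ for which the new data satisfy

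- (S1) $\alpha\ge0$, $b\ge0$ and $\lambda\ge1$,
- (S2) $c_j+c_k\ge\lambda$ for all distinct $j,k\in V$ with $a_j+a_k\ge R$,
- (S3) $c_i\le\lambda/2$, if the state is pivoted.

These are finitely many linear conditions on $\theta$. They hold at $\theta=0$ and bound $\theta$ from above, so a largest value exists. Note that all $c_j$ are positive whenever one of (O2)–(O5) is applied.

**Lemma 3.6.** *Operations (O1)–(O4) preserve admissibility and do not change the target inequality.*

*Proof.* The second statement is immediate.

*(O1).* By (A1), $a_j<R$, so the residual demand remains positive. Adding $a_je_j$ to a solution of the new state gives a solution of the old state with the same cost and excess, and it preserves regularity. Hence (A1) is preserved, and so are (A2) and (A3) in a plain state.

If the state is pivoted and $j=i$, the new residual demand is $q$. Then (A2) follows from (C3), and (A3) follows from (C1).

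In the remaining case, $c_i>0$. Then $j\ne l$, since otherwise $\{i,l\}$ would be a solution of cost $c_i<\lambda$. The set $\{j,l\}$ has cost $c_l<\lambda$, so it is not a solution, and $a_j<p$. Each of $p$, $q$ and $R$ decreases by $a_j$, which preserves (C1). Conditions (C2) and (C3) are inherited.

*(O2).* Both items of the tight pair cost less than $\lambda$. Thus neither is heavy, and both have size less than $R$ by (A1). Let $\mu$ be the excess of the pair. Conditions (A2) and (A3) give

$$t\mu\ge1,\qquad tR\le3-\lambda\le2. \tag{8}$$

In particular, $\mu\ge R/2$. The pivots satisfy $0<p\le q$ and $p+q\le R-\mu$, so (C1) follows from (8). Condition (C2) holds by construction, and (C3) follows from (A2).

*(O3) and (O4).* In (O3), we have $c_j<\lambda$ and hence $a_j<R$. Both operations therefore keep $0<p\le q$ and do not increase $p$ or $q$. They preserve (C2) and create no new anchor. □

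**Lemma 3.7.** *In (O5), $\theta>0$.*

*Proof.* All unprimed quantities in this proof refer to the state before the operation. Condition (S1) holds for small $\theta>0$, because $\lambda>1$, flat items have $\alpha_j>0$, and the other items have $b_j>0$. In a plain state there is no tight pair, so (S2) also holds for small $\theta>0$.

Consider a pivoted state. If $c_i=\lambda/2$, then $c_l\le\lambda/2$ by (C2). Since (O4) does not apply, we obtain

$$c_i=\lambda/2\quad\Longrightarrow\quad p=q. \tag{9}$$

Thus $\pi_i=h/2$ whenever (S3) is tight, and (S3) holds for small $\theta>0$.

For (S2), it suffices to show that every tight pair $\{j,k\}$ satisfies $\pi_j+\pi_k\le h$. Suppose first that the pair contains $i$. Its other item has size at most $a_l$, since (O3) does not apply. The coefficient of that item is thus at most $q$, as required.

Now suppose that $i\notin\{j,k\}$, and let $a_j\le a_k$. Since $a_k\ge R/2\ge q$, the set $\{i,k\}$ is a solution. Hence $c_k\ge\lambda-c_i\ge c_l$. Let $k'=k$ if $a_k\ge a_l$, and let $k'=l$ otherwise. Then $\{j,k'\}$ is an anchored solution with two items and cost at most $\lambda$. Both items cost less than $\lambda$, so this solution is regular and $a_{k'}<R$. By (C3), its excess $\mu$ satisfies $t\mu\ge1$. Using (6), we obtain

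$$a_j>\mu\ge1/t\ge q.$$

Therefore $\{i,j\}$ is also a solution, and $c_j,c_k\ge\lambda-c_i\ge\lambda/2$. Since the pair is tight, $c_i=c_j=c_k=\lambda/2$. Then $a_k\le a_l$ because (O3) does not apply, and $p=q$ by (9). We conclude that $\pi_j+\pi_k\le2q=h$. □

**Lemma 3.8.** *Operation (O5) preserves admissibility.*

*Proof.* We first verify all conditions other than (A1) for an arbitrary multiplier $\theta'\in[0,\theta]$.

The quantity $th+\lambda$ does not change, which preserves (A3) or (C1). In a pivoted state, $\pi_i+\pi_l=h$, whether or not $i=l$. Hence $c_i+c_l-\lambda$ does not change. Together with (S3), this preserves (C2).

Let $z$ be a solution that is regular before the operation and, in a pivoted state, also anchored. Its cost decreases by $\theta'$ times

$$\sum_{j\in V:\,z_j>0}\pi_j+\sum_{j\in U\setminus V}z_j\;\le\;h+\mu(z). \tag{10}$$

In a plain state, (10) follows from $\pi_j\le a_j$. In a pivoted state, we use in addition that every anchor $k$ satisfies $\pi_k\le a_k-(R-h)$. This holds with equality for $k=i$. For the other anchors, it follows from $\psi(a_k)\le q+a_k-a_l$. By (10), the inequality

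$$\phi(z)+t\mu(z)\ge\lambda+1 \tag{11}$$

still holds for $z$ after the operation.

We must also check that (A2) and (C3) do not apply to any new solution. Flat items stay flat, and heavy items stay heavy because $\pi_j\le h$. Hence no solution becomes regular. Suppose that an item $j$ becomes an anchor, so that $j\notin V$, $a_j\ge a_l$, and $b_j$ falls to zero. Before the operation, $a_ie_i+qe_j$ is an anchored regular solution with zero excess. After the operation, (11) and (6) give $\alpha_j\ge\lambda+1-c_i\ge\lambda$. Thus $j$ is heavy, and no regular solution uses it. This proves (A2) or (C3).

Finally, consider (A1). For $\theta'<\theta$, the set of flat items is still $V$. A flat item that is a solution by itself was heavy before the operation and remains heavy. Solutions formed by two flat items cost at least $\lambda$ by (S2). Lemma 3.4 therefore gives (A1) for all $\theta'<\theta$. The cost of each fixed solution is continuous in $\theta'$, so (A1) also holds for $\theta'=\theta$. □

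### 3.4 The approximation guarantee

**Theorem 3.9.** *Under Assumption 1, let $\alpha x+\beta y\ge\delta$ be valid for $B$, with $(\alpha,\beta)\ge0$ and $\delta>0$. Then*

$$\alpha x+\beta y\ge\tfrac34\,\delta \tag{12}$$

*is a nonnegative combination of at most $4n+1$ complementary inequalities valid for $B$ and of the inequalities $0\le y_j\le x_j$. Further, (12) is valid for $CB$. In particular, (2) holds.*

*Proof.* Scale the inequality so that $\delta=4$. Start from the plain state with $U=N$, $b_j=\beta_j/a_j$, $\lambda=3$ and $t=0$. Its target inequality is (12). Each solution $z$ defines a point of $B$ with objective value $\phi(z)$, by setting $y_j=z_j/a_j$ and setting $x_j=1$ exactly when $z_j>0$. Hence $\phi(z)\ge4$, and the state is admissible. By Lemmas 3.6 and 3.8, so are all subsequent states.

We now count operations. Operation (O1) is applied at most $n$ times. If a pivoted state becomes plain, then $tR\le2-\lambda$ by (C1), and this inequality is preserved by (O1) and (O5). Operation (O2) requires $tR>t\mu\ge1$ by (8), so it is applied at most once. Operations (O3) and (O4) strictly increase $a_l$ and $a_i$, respectively. Each of them is therefore applied at most $n-1$ times.

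After an application of (O5), either $\lambda=1$, or an item has become flat, or one of (O1)–(O4) applies. Otherwise the next operation would subtract the same inequality under the same conditions, and Lemma 3.7 would contradict the maximality of $\theta$. The number of applications of (O5) is thus at most $1+n+n+1+2(n-1)=4n$.

The procedure therefore stops, and Proposition 3.5 applies to its last state. Adding back the subtracted inequalities gives the required combination. It follows that (12) is valid for $CF$. Since $\beta\ge0$, Lemma 2.2(ii) shows that it is valid for $CB$. To obtain (2), let $\delta$ be the minimum over $B$, the case $\delta=0$ being trivial. □

**Example 3.10.** Take $r=0$, $s=1$ and $K=5$ in Proposition 2.3, so that $B$ is defined by $5x_1y_1+5x_2y_2+6x_3y_3\ge6$. After scaling, (3) reads $2x_1+2x_2+\frac85x_3+\frac{12}5y_3\ge4$. The procedure gives the following decomposition.

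| Multiplier | Inequality | Event that ends the step |
|---|---|---|
| $1/4$ | $5x_1+5x_2+6y_3\ge6$ | $\{1,2\}$ becomes a tight pair |
| $3/20$ | $x_1+x_2+6y_3\ge2$ | item 3 becomes flat |
| $1/10$ | $x_1+x_2+2x_3\ge2$ | $\lambda$ reaches 1 |
| $1$ | $\frac12x_1+\frac12x_2+\frac75x_3\ge1$ | this is the final inequality (7) |

The weighted sum is $2x_1+2x_2+\frac85x_3+\frac{12}5y_3\ge3$. At the point $(\bar x,\bar y)\in CB$ of Proposition 2.3, the left-hand side equals $16/5$.

Theorem 3.9 also has a form that does not refer to an objective function.

**Corollary 3.11.** *If $v\in CB$, then $\min\{\mathbf 1,\frac43v\}\in PB$.*

*Proof.* By (2), $\frac43v$ satisfies every valid inequality for $PB$ with nonnegative coefficients. Hence it belongs to $PB+\mathbb R^{2n}_+$, and there is a point $v'\in PB$ with $v'\le\min\{\mathbf 1,\frac43v\}$. Increasing coordinates within the unit cube preserves membership in $PB$, which gives the result. □

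## 4 Relations to bound substitution for single-node flow sets

Consider the fixed-charge single-node flow set without inflows,

$$F=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n\;\Big|\;\sum_{j\in N}a_jy_j\ge d,\ y\le x\Big\}.$$

A standard way to derive cuts for $F$ is to replace some of the variables $y_j$ by their upper bounds $x_j$, and then to use inequalities for the resulting mixed-integer knapsack set; see Marchand and Wolsey [14, 15]. The sets obtained by these replacements are the sets $M_J$. By Proposition 2.1, trying every replacement and convexifying each one exactly gives

$$\{(x,y)\mid y\le x\}\cap\bigcap_{J\subseteq N}\operatorname{conv}(M_J)=CF.$$

The next theorem determines the worst-case strength of this relaxation.

**Theorem 4.1.** *Under Assumption 1, for all $(\alpha,\beta)\ge0$,*

$$\min\{\alpha x+\beta y\mid(x,y)\in CF\}\ge\tfrac34\min\{\alpha x+\beta y\mid(x,y)\in F\}.$$

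*The constant $3/4$ cannot be increased, even for $n=3$.*

*Proof.* As observed in [8, Section 4], $F\subseteq B$, and replacing each $y_j$ with $x_jy_j$ maps $B$ into $F$. A nonnegative objective therefore has the same minimum over $F$ as over $B$. By Lemma 2.2(ii), it also has the same minimum over $CF$ as over $CB$. Both claims now follow from Theorem 3.9 and Corollary 2.4. □

## 5 Discussion and conclusion

The map in Corollary 3.11 does not depend on $a$ or $d$, so it can be applied to several bilinear covering constraints at once. For a system of such constraints and a nonnegative objective, intersecting their complementary closures thus gives at least $3/4$ of the bound obtained by intersecting their convex hulls. This holds for any number of constraints.

No constant guarantee is possible relative to the convex hull of the whole system, even if we use all complementary inequalities valid for that system.

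**Proposition 5.1.** *Let $K\ge1$ be an integer, $n=2K$ and $G=2K(K+1)$. Let $B'$ be the set of points of $\{0,1\}^n\times[0,1]^n$ that satisfy*

$$G\sum_{j\in S}x_jy_j+\sum_{j\notin S}x_jy_j\ge1\qquad\text{for all }S\subseteq N\text{ with }|S|=K.$$

*The function $\sum_j x_j+(K+1)\sum_j y_j$ is at least $K+1$ on $B'$. It equals 3 at a point that satisfies all complementary inequalities valid for $B'$.*

*Proof.* If a point of $B'$ has $\sum_jx_j\le K$, then $x$ vanishes on some set $S$ of size $K$. The constraint for $S$ gives $\sum_jy_j\ge1$. This proves the first claim.

The function equals 3 at $\bar x=\mathbf 1/K$, $\bar y=\mathbf 1/G$. Consider a valid complementary inequality. As in Lemma 2.2(i), we may assume that its coefficients are nonnegative. Let $J=\{j\mid\alpha_j>0\}$, so that $\beta$ vanishes on $J$.

If $|J|\ge K$, average the feasible points $(e_j,e_j)$ over $j\in J$. If $|J|<K$, every set $S$ contains an index outside $J$. In that case, take the feasible point with $(x_j,y_j)=(0,0)$ on $J$ and $(x_j,y_j)=(1,1/G)$ elsewhere. In both cases, we obtain a point of $\operatorname{conv}(B')$ that is at most $(\bar x,\bar y)$ in every coordinate with a nonzero coefficient. □

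For a single bilinear covering constraint and nonnegative objectives, we have shown that the worst-case gap of the complementary closure is exactly $4/3$. The same gap holds for variable upper bound substitution in single-node flow sets without inflows. Any family of cuts with a smaller worst-case gap must contain inequalities with arbitrarily many mixed indices.

These results concern strength and do not give an efficient separation algorithm. Optimizing over $CB$ is NP-hard, because its projection onto the $x$ variables is the 0−1 knapsack polytope. Two questions that we leave open are whether a closed-form family with mixed indices has a gap below $4/3$, and what is gained by replacing $y_j$ with a convex combination of $x_j$ and $y_j$.
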